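\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Recurrence of scalar linearizable switching diffusions as a function of the switching delay}
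\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work is concerned with scalar switching diffusions whose switching rates depend on the value of the continuous component $r$ time units earlier. The systems are elliptic and linearizable at infinity, with nondegenerate linear noise, bounded rates, and a strongly ergodic limit generator on a finite or countable set. We ask for which $r$ a given system is positive recurrent, null recurrent, or transient, these notions referring to the return to the origin from the positive half-line.

For each initial datum, the positive recurrent delays and the transient delays form disjoint $F_\sigma$ sets. Every such pair of sets is realized by a smooth system with two modes. For instance, a system can be positive recurrent exactly when its delay is rational.

We also determine how fast the linearization must be to exclude such behavior. Let $\eps_n$ be its error on $e^n\le|x|\le e^{n+1}$. If $\sum\eps_n^2<\infty$, an explicit integral test that does not involve $r$ gives the classification. If $\eps_n=o(n^{-1/2})$, no change of the delay turns positive recurrence into transience. On the other hand, every pair of disjoint $F_\sigma$ sets occurs with $\eps_n=O(\omega_nn^{-1/2})$, however slowly $\omega_n\to\infty$.
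\end{abstract}

\section{Introduction}

Queues, interacting populations, and controlled plants are often modeled by a diffusion $X(t)$ whose coefficients are selected by a jump process $\alpha(t)$. A basic question about such a switching diffusion is whether it is recurrent, and whether the return times have finite mean. When the switching has no memory, much is known. Pinsky and Scheutzow \cite{PS} showed that switching can reverse the behavior of the individual modes, and criteria in terms of the coefficients can be found in \cite{ZY,Shao}.

In many applications the switching reacts to the continuous state with a lag. Nguyen and Yin \cite{DY1} formulated systems whose rates depend on the trajectory of $X$ over $[t-r,t]$, and studied their recurrence by Lyapunov functionals in \cite{DY2}. For a recent treatment of invariant measures when the memory lies in the drift and diffusion coefficients instead, see \cite{LS}. The starting point of the present paper is \cite{NY}, which deals with \emph{linearizable} systems. Near infinity their coefficients are almost linear, and their rates are almost those of a fixed Markov chain. It is shown there that the system is positive recurrent if an averaged growth rate $\lambda$ is negative.

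The length $r$ of the memory does not appear in that criterion. This is plausible, since near infinity the switching ceases to look at the past. It leads to the following question. \emph{Can the recurrence of a linearizable system depend on $r$ at all, and if so, what can the set of recurrent delays be?}

We answer this question for scalar systems with rates $Q(X(t-r))$, the form used in \cite[Example 5.3]{NY}. We assume ellipticity, nondegenerate linear noise, bounded rates, and a strongly ergodic limit chain. Recurrence refers to the return to $0$ from the positive half-line. Let $\eps_n$ denote the error of the linearization on $e^n\le|x|\le e^{n+1}$.
\begin{itemize}
\item If $\lambda\ne0$ or $\sum\eps_n^2<\infty$, the delay is irrelevant, and two explicit integrals give the classification (Theorem \ref{thm:rigid}). This can fail when $\eps_n=O((n\ln n)^{-1/2})$.
\item If $\eps_n=o(n^{-1/2})$, a system cannot be positive recurrent for one delay and transient for another (Theorem \ref{thm:gap}). This can fail when $\eps_n=O(n^{-1/2})$.
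\item For a given initial datum, the positive recurrent and the transient delays form disjoint $F_\sigma$ sets. There is no other restriction, even if we require $\eps_n=O(\omega_nn^{-1/2})$ with a prescribed $\omega_n\to\infty$ (Theorem \ref{thm:main}).
\end{itemize}

The critical case $\lambda=0$ is a version of Lamperti's problem \cite{Lam} for $\ln X$. The closest results known to us are those of Georgiou and Wade \cite{GW} and Lo and Wade \cite{LW}, for Markov chains with finitely many modes, no delay, and corrections of order $1/n$. The corrector $\chi$ and the quantities $\beta$ and $D$ below are the counterparts of those in \cite[Theorem 2.6]{LW}. Corrections of order $1/n$ are too small for the delay to be felt, so we must allow much larger ones, which may oscillate.

Several ideas are borrowed. That square integrable perturbations act only through their first-order term is the theme of the Hartman--Wintner theorem for linear differential equations \cite{HW}. Our correctors follow the perturbed test function method \cite{Kus}. The mechanism by which the delay acts is that of a feedback ratchet, and it is known in physics that a delay can change or reverse the current of such a ratchet \cite{CLPL,FC}.

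The remaining sections are arranged as follows. Section \ref{sec:2} describes the systems. Section \ref{sec:3} gives conditions under which the delay has no effect, or only a limited one. Section \ref{sec:4} identifies all possible effects. Section \ref{sec:5} contains examples, including those showing that the rates above cannot be relaxed, and Section \ref{sec:6} has closing remarks. The lemmas are proved in an appendix.

\section{Formulation and an Example}\label{sec:2}

Let $\M$ be a finite or countable set. Denote by $\ell^\infty$ the bounded functions on $\M$, by $\|\cdot\|$ the sup norm, and by $\1$ the constant function. Matrices act on $\ell^\infty$ and carry the norm $\|Q\|=\sup_i\sum_j|q_{ij}|$. For a probability $\nu$ on $\M$, write $\nu(f)=\sum_i\nu_if(i)$.

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\{\F_t\},\PP)$. A \emph{system} consists of functions $b:\R\times\M\to\R$ and $\sigma:\R\times\M\to\R^{1\times d}$, together with conservative generators $Q(x)=(q_{ij}(x))$, $x\in\R$. For a \emph{delay} $r\ge0$, consider
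\begin{equation}\label{e:sys}
\begin{aligned}
&dX(t)=b(X(t),\alpha(t))\,dt+\sigma(X(t),\alpha(t))\,dW(t),\\
&\PP\{\alpha(t+\Delta)=j\mid \alpha(t)=i,\F_t\}=q_{ij}(X(t-r))\Delta+o(\Delta),\quad j\ne i.
\end{aligned}
\end{equation}
An initial datum is a pair $(\phi,i)$, with $\phi$ continuous on $(-\infty,0]$ and $i\in\M$, so that one datum serves for all delays. Under the assumptions of the next section, the rates are bounded and the coefficients grow at most linearly. The solution is then constructed from jump to jump, using a Poisson random measure independent of $W$. With $X_t=\{X(t+s):-r\le s\le0\}$, the pair $(X_t,\alpha(t))$ is a strong Markov process; see \cite{DY1}.

\begin{exm}\label{ex:ratchet}
Take $\M=\{-1,1\}$. Let $p_0,p,h$ be smooth functions that vanish on $(-\infty,1]$ and tend to $0$ at $+\infty$, with $|h|\le\frac12$. Let $\zeta$ be smooth and even, with $\zeta(0)\neq0$ and $\zeta(x)=0$ for $|x|\ge1$. Put
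\begin{equation}\label{e:ratchet}
\begin{gathered}
b(x,i)=x\Big[\frac12+p_0(\ln|x|)+i\,p(\ln|x|)\Big],\qquad \sigma(x,i)=(x,\zeta(x)),\\
q_{i,-i}(x)=\frac{1-i\,h(\ln|x|)}2 .
\end{gathered}
\end{equation}
While $X\ge1$, the process $Y=\ln X$ satisfies
$$dY=[p_0(Y)+\alpha\,p(Y)]\,dt+dW_1.$$
The mode decides the sign of a weak force $p$, and the switching favors the sign of $h(Y(t-r))$. If $p$ and $h$ oscillate, the net effect depends on how well the delayed observation predicts the present phase.
\end{exm}

\section{Recurrence}\label{sec:3}

A scalar process cannot pass from one half-line to the other without visiting $0$. We therefore work on the positive half-line; the negative one is treated by reflection. From now on all initial data satisfy $\phi(0)>0$.

\begin{defn}\label{d:rec}
Let $\tau=\inf\{t\ge0:X(t)=0\}$. At the delay $r$, the system is
\begin{itemize}
\item \emph{positive recurrent} if $\E\tau<\infty$ for all initial data;
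\item \emph{null recurrent} if $\tau<\infty$ a.s. and $\E\tau=\infty$ for all initial data;
\item \emph{transient} if $\PP\{\tau=\infty\}>0$ for all initial data.
\end{itemize}
\end{defn}

The following two assumptions are in force throughout the paper.

\begin{asp}\label{a:1}
For each $i$, the functions $b(\cdot,i)$ and $\sigma(\cdot,i)$ are locally Lipschitz. The maps $x\mapsto b(x,\cdot)$, $\sigma(x,\cdot)$, $Q(x)$ have finite norm and are continuous in norm. Moreover, $\sup_x\|Q(x)\|<\infty$, and $\inf_i|\sigma(x,i)|>0$ for each $x$.
\end{asp}

\begin{asp}\label{a:2}
There are bounded families $b(i)\in\R$ and $\sigma(i)\in\R^{1\times d}$ with $\inf_i|\sigma(i)|>0$, and a generator $\wh Q$, such that
$$
\eps_n:=\sup_{e^n\le|x|\le e^{n+1}}\Big\{\Big\|\frac{b(x,\cdot)}x-b(\cdot)\Big\|+\Big\|\frac{\sigma(x,\cdot)}x-\sigma(\cdot)\Big\|+\|Q(x)-\wh Q\|\Big\}\to0 .
$$
The generator $\wh Q$ is strongly ergodic, that is, $\|e^{t\wh Q}-\1\nu\|\to0$ for a probability $\nu$.
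\end{asp}

In the variable $y=\ln x$, the diffusion and drift coefficients become
$$\bar\sigma(y,i)=e^{-y}\sigma(e^y,i),\qquad \bar c(y,i)=e^{-y}b(e^y,i)-\tfrac12|\bar\sigma(y,i)|^2 .$$
Put $a(i)=|\sigma(i)|^2$, $c(i)=b(i)-\frac12a(i)$, and $\lambda=\nu(c)$. By the semigroup property, the convergence of $e^{t\wh Q}$ is exponentially fast. Hence $\chi=\int_0^\infty e^{t\wh Q}(c-\lambda\1)\,dt$ belongs to $\ell^\infty$ and solves $c+\wh Q\chi=\lambda\1$. Define
\begin{equation}\label{e:U}
\begin{gathered}
D=\nu(a)+\sum_{i\ne j}\nu_i\wh q_{ij}\big(\chi(j)-\chi(i)\big)^2=\nu(a)-2\nu(\chi\,\wh Q\chi)>0,\\
\beta(y)=\nu\big(\bar c(y,\cdot)+Q(e^y)\chi\big),\qquad U(y)=\frac2D\int_0^y\beta(z)\,dz .
\end{gathered}
\end{equation}
None of these quantities involves $r$, and $\beta(y)\to\lambda$ as $y\to\infty$.

To prepare for the proofs, we localize the system near infinity. For $H\ge2$, let $\psi(y)=1\wedge(y-H+1)^+$. Replace each of $\bar c(y,\cdot)$, $\bar\sigma(y,\cdot)$, $Q(e^y)$, say $\Phi(y)$, by
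$$\Phi(\infty)+\psi(y)\big(\Phi(y)-\Phi(\infty)\big).$$
Let $(Y(t),\alpha(t))$ be the process on $\R\times\M$ with these coefficients and delay $r$, and let $\tau_H=\inf\{t\ge0:Y(t)\le H\}$. If the history of $Y$ on $[-r,0]$ lies in $[H,\infty)$, then $Y=\ln X$ up to time $\tau_H$. We write $\osc$ for the oscillation of this history.

We always take $H$ so large that the diffusion coefficient of $Y$ is bounded away from $0$. Unless otherwise stated, constants $C$ may depend on the system and on $r$, but not on $H$ or the initial datum. Four lemmas will be needed; their proofs are in the appendix.

\begin{lm}\label{lm:transfer}
Fix $H$.
\begin{enumerate}
\item[(i)] If $\tau_H<\infty$ a.s. for all modes and all histories in $[H,\infty)$, then $\tau<\infty$ a.s. for all initial data. Suppose that, in addition, $\E\tau_H\le K\exp(K\max_{[-r,0]}Y)$ for these histories and some constant $K$. Then $\E\tau$ is bounded on every set of initial data on which $\phi(0)$ is bounded.
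\item[(ii)] Let $y_*\ge H$. If $\PP\{\tau_H=\infty\}>0$ $($respectively, $\E\tau_H=\infty)$ for all modes and all histories in $[y_*,y_*+1]$, then the same holds for $\tau$ and all initial data.
\end{enumerate}
\end{lm}

Given $\kappa>0$, call $g:\R\to[0,\infty)$ \emph{$k$-slow} if $g(z)\le e^{k\kappa|z-y|}g(y)$ for all $y,z$.

\begin{lm}\label{lm:poisson}
Let $\lambda=0$. There are $\kappa\in(0,\frac14]$ and $C$ with the following property. Suppose that $g$ is $3$-slow, $f:\R\to\ell^\infty$ is continuous with $\|f\|\le g$, and $w\in C^1(\R)$ satisfies $\frac D2w'=-\nu(f)$. Then there are $S\in C^1(\R)$ and $u\in C^2(\R,\ell^\infty)$ such that $\frac12au''+cu'+\wh Qu=-f$ and
$$|S'-w|+\|u-S\1-w\chi\|+\|u'-w\1\|+\|u''\|\le Cg .$$
\end{lm}

In the next two lemmas $\lambda=0$, and $\kappa$ is as above. Given a sequence $\bar\eps_n\to0$ with $\eps_n=O(\bar\eps_n)$, put
$$\rho(y)=\sup_{z\ge H-1}e^{-\kappa|y-z|}\,\bar\eps_{\lfloor z\rfloor}.$$
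The localized coefficients differ from their limits by at most $C\rho(y)$. The function $\rho$ is $1$-slow and tends to $0$ at $+\infty$, and $\sup\rho\to0$ as $H\to\infty$. Also, $\rho^k$ is integrable if $\sum\bar\eps_n^{\,k}<\infty$, and $\rho(y)=o(y^{-1/2})$ if $\bar\eps_n=o(n^{-1/2})$.

\begin{lm}\label{lm:shift}
For each $K\ge0$ there is a $C$ such that, for every $4$-slow $g$, every $s\in[0,r]$, and every bounded stopping time $\vartheta$,
\begin{gather*}
\E\sup_{\vartheta\le t\le\vartheta+r}g(Y(t))e^{K|Y(t)-Y(\vartheta)|}\le C\,\E g(Y(\vartheta)),\\
\E\int_0^{\vartheta+r}\!g(Y(t-s))e^{K|Y(t)-Y(t-s)|}dt\le C\Big[\E\int_0^\vartheta g(Y(t))dt+\E g(Y(\vartheta))+g(Y(0))e^{C\osc}\Big].
\end{gather*}
\end{lm}

The main step will be to show that $Y$ nearly satisfies Dynkin's formula for a diffusion with neither modes nor memory. The next definition makes this precise.

\begin{defn}\label{d:eff}
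Let $m\in\{1,2\}$. Continuous functions $\beta_H$ form an \emph{effective drift of order $m$} if there are $C_0\ge1$ and $\gamma_0\in(0,\kappa]$ such that, for all large $H$, we have $|\beta_H|\le C_0\rho^m$ and the following holds. Let $w\in C^1(\R)$ be positive and $v$ be $3$-slow, with $|w'|\le v\le\gamma_0w$. Put
$$\A w=\tfrac D2w'+\beta_Hw,\qquad g=\rho^{m+1}w+\rho v .$$
Then there is an $S$ with $w/2\le S'\le2w$ such that, for all initial data and all bounded stopping times $\vartheta$,
\begin{equation}\label{e:dyn}
\begin{aligned}
\Big|\E S(Y(\vartheta))&-S(Y(0))-\E\int_0^\vartheta\A w(Y(t))\,dt\Big|\\
&\le C_0\Big[\E\int_0^\vartheta g(Y(t))\,dt+\E w(Y(\vartheta))+w(Y(0))e^{C_0\osc}\Big].
\end{aligned}
\end{equation}
\end{defn}

\begin{lm}\label{lm:test}
Let $\beta_H$ be an effective drift of order $m$. There are $K$ and $H$ such that, with
$$U_\pm(y)=\frac2D\int_H^y\big(\beta_H\pm K\rho^{m+1}\big)(z)\,dz,$$
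the following hold for all initial data.
\begin{enumerate}
\item[(a)] If $\int^\infty e^{-U_+}=\infty$, then $\tau<\infty$ a.s.
\item[(b)] If $\int^\infty e^{U_+}<\infty$, then $\E\tau<\infty$.
\item[(c)] If $\int^\infty e^{-U_-}<\infty$, then $\PP\{\tau=\infty\}>0$.
\item[(d)] If $\int^\infty e^{U_-}=\infty$, then $\E\tau=\infty$.
\end{enumerate}
\end{lm}

\begin{rem}\label{r:rules}
When verifying \eqref{e:dyn}, we write $I\approx J$ if $|I-J|$ is at most the right side of \eqref{e:dyn} for some $C_0$ independent of $H,w,v,\vartheta$, and the datum. Since $w$ is $1$-slow, $g$ is $4$-slow, and $g\le Cw$, Lemma \ref{lm:shift} gives two rules.
\begin{enumerate}
\item[(R1)] A process bounded by $Cg(Y(t-s))e^{C|Y(t)-Y(t-s)|}$ for some $s\in[0,r]$, or by the integral of this expression over $s\in[0,r]$, has expected integral $\approx0$ over $[0,\vartheta]$ and over $[0,\vartheta+r]$.
\item[(R2)] A process bounded by $Cw(Y(t))$ has expected integral $\approx0$ over each of $[-r,0]$, $[0,r]$, and $[\vartheta,\vartheta+r]$.
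\end{enumerate}
All test functions used below, and their derivatives, grow at most exponentially. Since $Y$ has bounded coefficients and the rates are bounded, the local martingales in It\^o's formula are martingales.
\end{rem}

We can now state the results of this section.

\begin{thm}\label{thm:rigid}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and suppose that $\lambda\ne0$ or $\sum_n\eps_n^2<\infty$. Then, at every delay $r\ge0$, the system is
\begin{equation}\label{e:class}
\begin{cases}
\text{positive recurrent}&\text{if }\int^\infty e^{U(y)}dy<\infty,\\
\text{transient}&\text{if }\int^\infty e^{-U(y)}dy<\infty,\\
\text{null recurrent}&\text{if both integrals diverge.}
\end{cases}
\end{equation}
\end{thm}

\begin{thm}\label{thm:gap}
Let Assumptions \ref{a:1} and \ref{a:2} hold with $\eps_n=o(n^{-1/2})$. If the system is positive recurrent at some delay, then it is not transient at any delay.
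\end{thm}

\begin{rem}
For scalar systems, the averaged condition in \cite[Theorem 3.1]{NY} reads $\lambda<0$. That theorem does not require $\inf_i|\sigma(i)|>0$, and it also treats the ergodicity of $(X_t,\alpha(t))$. The substance of the two theorems above is the case $\lambda=0$.
\end{rem}

\begin{proof}[Proof of Theorems {\rm\ref{thm:rigid}} and {\rm\ref{thm:gap}}]
\emph{Step 1: the case $\lambda\ne0$.} For large $H$, the drift of $V(t)=Y(t)+\chi(\alpha(t))$ is within $|\lambda|/2$ of $\lambda$. If $\lambda<0$, Dynkin's formula gives
$$\E\tau_H\le2\big(Y(0)-H+2\|\chi\|\big)/|\lambda|.$$
Let $\lambda>0$. The jumps, jump rates, and diffusion coefficient of $V$ are bounded, so $e^{-\delta V}$ is a supermartingale for small $\delta>0$. Thus $\PP\{\tau_H<\infty\}\le e^{-\delta(Y(0)-H-2\|\chi\|)}$. Since $\beta(y)\to\lambda$, Lemma \ref{lm:transfer} gives both theorems in this case.

\emph{Step 2: a test function.} From now on $\lambda=0$ and $\bar\eps_n=\eps_n$. We claim that $\beta_H=\psi\beta$ is an effective drift of order $1$.

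Denote by $\wt c(y)$, $\wt a(y)$, $\wt Q(y)$ the differences between the drift, the squared diffusion coefficient, and the generator of the localized system and their limits $c$, $a$, $\wh Q$. Their norms are at most $C\rho(y)$, and $\beta_H=\nu(\wt c+\wt Q\chi)$. Given $w$ and $v$ as in Definition \ref{d:eff}, put
$$F(y)=w(y)\wt Q(y)\chi,\qquad f(y)=w(y)\wt c(y)+e^{r\wh Q}F(y)-\A w(y)\1 .$$
Then $\|f\|\le C(\rho w+v)$, and this bound is $3$-slow. Because $\nu e^{r\wh Q}=\nu$, we have $\nu(f)=-\frac D2w'$. This is the point at which the delay drops out.

Let $S$ and $u$ be given by Lemma \ref{lm:poisson}. Then $|S'-w|\le C(\rho+\gamma_0)w\le w/2$, provided that $\gamma_0$ is small and $H$ is large. We write $u(y,i)$ for the $i$th component of $u(y)$, and likewise for $F$.

With $y=Y(t)$ and $z=Y(t-r)$, the drift of $u(Y(t),\alpha(t))$ is the $\alpha(t)$th component of
\begin{equation}\label{e:Lu}
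-f(y)+\wt c(y)u'(y)+\tfrac12\wt a(y)u''(y)+\wt Q(z)u(y).
\end{equation}
By Lemma \ref{lm:poisson}, the two middle terms add up to $w(y)\wt c(y)+O(g(y))$. Next, $\wt Q(z)\1=0$ and
\begin{equation}\label{e:wdiff}
|w(y)-w(z)|\le|y-z|\,e^{3\kappa|y-z|}\,v(z),
\end{equation}
so the last term is $F(z)+O\big(g(z)e^{C|y-z|}\big)$. Therefore \eqref{e:Lu} equals
\begin{equation}\label{e:Lu2}
\A w(y)\1+F(z)-e^{r\wh Q}F(y)+O\big(g(z)e^{C|y-z|}\big).
\end{equation}

\emph{Step 3: removal of the delay.} Apply Dynkin's formula on $[0,\vartheta+r]$. Since $\|u(y')-S(y)\1\|\le Cw(y)e^{C|y'-y|}$, the first inequality of Lemma \ref{lm:shift} gives
$$\E u(Y(\vartheta+r),\alpha(\vartheta+r))-u(Y(0),\alpha(0))\approx\E S(Y(\vartheta))-S(Y(0)).$$
In the integral of the term $F(z)$ of \eqref{e:Lu2}, replace $t$ by $t+r$. Rules (R1) and (R2) yield
$$\E S(Y(\vartheta))-S(Y(0))\approx\E\int_0^\vartheta\A w(Y(t))\,dt+\E\int_0^\vartheta Z(t)\,dt,$$
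where
$$Z(t)=F(Y(t),\alpha(t+r))-\big(e^{r\wh Q}F(Y(t))\big)(\alpha(t)).$$
As $\{t<\vartheta\}\in\F_t$, we may replace $Z(t)$ by $\E[Z(t)\mid\F_t]$. For fixed $t$, the process
$$s\mapsto\big(e^{(r-s)\wh Q}F(Y(t))\big)(\alpha(t+s)),\qquad 0\le s\le r,$$
has increment $Z(t)$ and drift $\big(\wt Q(Y(t+s-r))e^{(r-s)\wh Q}F(Y(t))\big)(\alpha(t+s))$. Hence
\begin{align*}
\big|\E[Z(t)\mid\F_t]\big|&\le C(\rho w)(Y(t))\int_0^r\rho(Y(t-s))\,ds\\
&\le C\int_0^rg(Y(t-s))e^{2\kappa|Y(t)-Y(t-s)|}\,ds .
\end{align*}
By (R1), its contribution is $\approx0$. This proves the claim.

\emph{Step 4: conclusion.} If $\sum\eps_n^2<\infty$, then $\rho^2$ is integrable, so $U_\pm-U$ is bounded on $[H,\infty)$. Lemma \ref{lm:test} gives \eqref{e:class}.

Now let $\eps_n=o(n^{-1/2})$. For every delay we have $U_\pm(y)=U(y)+o(\ln y)$. Suppose that the system is positive recurrent at $r_1$ and transient at $r_2$. Take $U_-$ for $r_1$ and $U_+$ for $r_2$. By parts (d) and (a) of Lemma \ref{lm:test}, both $e^{U_-}$ and $e^{-U_+}$ are integrable at infinity. By the Cauchy--Schwarz inequality, so is $e^{(U_--U_+)/2}=y^{o(1)}$, which is impossible.
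\end{proof}

\section{Dependence on the Delay}\label{sec:4}

Beyond square summability, terms of second order have to be retained, and these do depend on $r$. We compute them for the system \eqref{e:ratchet}, which satisfies Assumptions \ref{a:1} and \ref{a:2} with $c=0$, $\chi=0$, and $D=1$.

Let $G_s=e^{s\partial^2/2}$ be the heat semigroup, and let $R=(1-\frac12\partial^2)^{-1}$ be convolution with $e^{-\sqrt2|y|}/\sqrt2$. For $0\le s\le r$, the operators $G_sR$ and $\partial G_sR$ are convolutions with kernels bounded by $Ce^{-\sqrt2|y|}$. Moreover,
\begin{equation}\label{e:cos}
G_rR\cos(\sqrt{2j}\,y)=\frac{e^{-jr}}{1+j}\cos(\sqrt{2j}\,y),\qquad j\ge1 .
\end{equation}

\begin{thm}\label{thm:second}
In \eqref{e:ratchet}, let $|p(y)|+|h(y)|=O(y^{-2/5})$ and $p_0(y)=O(y^{-4/5})$. Then the classification \eqref{e:class} holds at the delay $r$, with $U$ replaced by
$$U_r(y)=2\int_0^y\beta^r(z)\,dz,\qquad \beta^r=p_0+p\,(Rp)'+h\,G_rRp .$$
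\end{thm}

\begin{proof}
Take $\bar\eps_n=n^{-2/5}$. Localization multiplies $p_0,p,h$ by $\psi$. In this proof we use the same letters for the localized functions, and write $\beta_H$ for the function $\beta^r$ formed from them. Thus $|p|+|h|\le C\rho$ and $|p_0|+|\beta_H|\le C\rho^2$. We show that $\beta_H$ is an effective drift of order $2$.

Given $w$ and $v$, let $S'=w$ and $u=R(pw)$. Since $4\kappa<\sqrt2$, the kernel bound and \eqref{e:wdiff} give
\begin{equation}\label{e:T}
|T(pw)|\le C\rho w,\qquad |T(pw)-w\,Tp|\le C\rho v
\end{equation}
for $T=G_sR$ and $T=\partial G_sR$, $0\le s\le r$.

The drift of $\alpha(t)$ is $-\alpha(t)+h(Y(t-r))$, and $\frac12u''-u=-pw$. Hence the drift of $S(Y(t))+\alpha(t)u(Y(t))$ is exactly
$$\Big[\tfrac12w'+p_0w+pu'+\alpha(t)p_0u'\Big](Y(t))+h(Y(t-r))\,u(Y(t)).$$
By \eqref{e:T}, $pu'=wp(Rp)'+O(g)$ and $p_0u'=O(g)$. We apply Dynkin's formula on $[0,\vartheta+r]$ and shift time in the last term, as in Step 3 above. This gives
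\begin{align*}
\E S(Y(\vartheta))-S(Y(0))\approx{}&\E\int_0^\vartheta\Big[\tfrac12w'+p_0w+wp(Rp)'\Big](Y(t))\,dt\\
&+\E\int_0^\vartheta h(Y(t))\,\E[u(Y(t+r))\mid\F_t]\,dt .
\end{align*}
The process $s\mapsto G_{r-s}u(Y(t+s))$ has drift $(p_0+\alpha p)(G_{r-s}u)'=O(\rho^2w)$. By Lemma \ref{lm:shift} and \eqref{e:T},
$$\E[u(Y(t+r))\mid\F_t]=\big[G_ru+O(\rho^2w)\big](Y(t))=\big[w\,G_rRp+O(\rho^2w+\rho v)\big](Y(t)).$$
After multiplication by $h(Y(t))$ the error is $O(g)$, and \eqref{e:dyn} follows.

Finally, $\rho^3$ is integrable, and $\beta_H$ differs from the original $\beta^r$ by $O(e^{-\sqrt2y})$ as $y\to\infty$. Thus $U_\pm-U_r$ is bounded on $[H,\infty)$, and Lemma \ref{lm:test} completes the proof.
\end{proof}

We come to the main result. Recall that an $F_\sigma$ set is a countable union of closed sets.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(i)] For every system satisfying Assumptions \ref{a:1} and \ref{a:2} and every initial datum, the sets
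$$\{r\ge0:\E\tau<\infty\}\qquad\text{and}\qquad\{r\ge0:\PP\{\tau=\infty\}>0\}$$
are disjoint $F_\sigma$ sets.
\item[(ii)] Conversely, let $\cP,\cT\subset[0,\infty)$ be disjoint $F_\sigma$ sets, and let $\omega_n\to\infty$. There is a system of the form \eqref{e:ratchet}, with $\eps_n=O(\omega_nn^{-1/2})$, that is positive recurrent for $r\in\cP$, transient for $r\in\cT$, and null recurrent for all other $r\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Run the processes with delays $r$ and $r'$ with the same Brownian motion and the basic coupling of their jumps \cite{Chen}. They agree until their modes first differ. If $X$ is the process with delay $r$, the probability that this happens by time $n$ is at most
$$\E\int_0^n\|Q(X(t-r))-Q(X(t-r'))\|\,dt .$$
By dominated convergence, this tends to $0$ as $r'\to r$. Hence $\E(\tau\wedge n)$ and $\PP\{\tau>n\}$ are continuous in $r$. The two sets are clearly disjoint, and they equal
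$$\bigcup_k\bigcap_n\{r:\E(\tau\wedge n)\le k\}\qquad\text{and}\qquad\bigcup_k\bigcap_n\{r:\PP\{\tau>n\}\ge1/k\}.$$

(ii) \emph{Step 1: coding the two sets.} We construct functions $\pi_n(r)=\sum_{j=1}^{J_n}\pi_{nj}e^{-jr}$ such that
\begin{equation}\label{e:code}
\begin{cases}
\pi_n(r)\le-1\text{ for all large }n&\text{if }r\in\cP,\\
\pi_n(r)\ge1\text{ for all large }n&\text{if }r\in\cT,\\
\text{each of these inequalities holds infinitely often}&\text{otherwise.}
\end{cases}
\end{equation}
This step is in the spirit of classical work on divergence sets of sequences of continuous functions; cf.\ \cite{Lip}.

Write $\cP=\bigcup_k\cP_k$ and $\cT=\bigcup_k\cT_k$ as increasing unions of compact sets. Let $d_k(r)=1\wedge\operatorname{dist}(r,\cP_k\cup\cT_k)$, with $d_k=1$ if the set is empty. For $l\ge0$, choose a continuous $\varphi_{kl}:[0,\infty)\to[0,1]$ that equals $1$ where $d_k\in[2^{-l-1},2^{-l}]$ and vanishes where $d_k\notin(2^{-l-2},2^{-l+1})$. Choose also continuous functions $f_n^0$ equal to $-2$ on $\cP_n$ and to $2$ on $\cT_n$.

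Enumerate the triples $(k,l,\pm)$ by $n=1,2,\dots$, and for the $n$th triple set
$$f_n=(1-\varphi_{kl})f_n^0\pm2\varphi_{kl}.$$
If $r\in\cP_{k_0}\cup\cT_{k_0}$, then $\varphi_{kl}(r)=0$ for $k\ge k_0$. For each $k<k_0$, it is nonzero for at most three values of $l$. Hence $f_n(r)=f_n^0(r)$ for all large $n$.

If $r\notin\cP\cup\cT$, then for every $k$ there is an $l$ with $\varphi_{kl}(r)=1$. Hence $f_n(r)$ takes each of the values $\pm2$ infinitely often.

By the Weierstrass theorem, applied to $e^rf_n(r)$ in the variable $e^{-r}$, there is a $\pi_n$ of the required form with $|\pi_n-f_n|\le1$ on $[0,n]$. This gives \eqref{e:code}.

\emph{Step 2: the system.} Put
$$p_n(y)=\sum_{j=1}^{J_n}\cos(\sqrt{2j}\,y),\qquad h_n(y)=\sum_{j=1}^{J_n}2(1+j)\pi_{nj}\cos(\sqrt{2j}\,y),\qquad n\ge1,$$
and $B_{n,r}=p_n(Rp_n)'+h_nG_rRp_n$. By \eqref{e:cos}, the function $B_{n,r}-\pi_n(r)$ is a finite sum of sines and cosines. Their frequencies are nonzero and independent of $r$, and their coefficients are bounded in $r$. So there is an $M_n\ge1$ that bounds $|p_n|+|h_n|$ and, for every $r$, a primitive of $B_{n,r}-\pi_n(r)$.

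Let $L_n=\max_{k\le n}\sup_{r\ge0}|\pi_k(r)|$. Choose integers $y_1<y_2<\cdots$ such that
\begin{equation}\label{e:yn}
y_n\ge(2^nM_n)^{10},\qquad \inf_{k\ge y_n}\omega_k\ge M_n,\qquad y_{n+1}-y_n\ge3y_n^{2L_n}.
\end{equation}
Put $I_n=[y_n,y_{n+1}]$. Let $A_n$ be smooth and supported in the interior of $I_n$, with $0\le A_n(y)\le y^{-1/2}$ and $A_n(y)=y^{-1/2}$ on $[y_n+1,y_{n+1}-1]$. In \eqref{e:ratchet}, take
$$p_0=0,\qquad p=\sum_{n\ge1}A_np_n,\qquad h=\sum_{n\ge1}A_nh_n .$$
On $I_n$ we have $|p|+|h|\le M_ny^{-1/2}\le\frac12\wedge y^{-2/5}$. Thus Theorem \ref{thm:second} applies. By the second condition in \eqref{e:yn}, $\eps_k=O(\omega_kk^{-1/2})$.

\emph{Step 3: computation of $U_r$.} Fix $r$. For $y\in I_n$, let $d(y)$ be the distance from $y$ to the endpoints of $I_n$. If $z\in[y_n+1,y_{n+1}-1]$, then
$$|p(z)-y^{-1/2}p_n(z)|\le\frac{M_n|z-y|}{y\sqrt{y_n}} .$$
For all other $z$, the left side is at most $1$, and $|z-y|\ge d(y)-1$. The kernel bound therefore gives, for $T=\partial R$ and $T=G_rR$,
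$$|Tp(y)-y^{-1/2}Tp_n(y)|\le C\Big(\frac{M_n}{y\sqrt{y_n}}+e^{-d(y)}\Big).$$
Also, $|y^{-1/2}Tp_n(y)|\le C$, and $A_n(y)=y^{-1/2}$ unless $d(y)<1$. It follows that
$$\Big|\beta^r(y)-\frac{B_{n,r}(y)}y\Big|\le\frac{CM_n}{\sqrt y}\Big(\frac{M_n}{y\sqrt{y_n}}+e^{-d(y)}\Big),\qquad y\in I_n,$$
with $C$ independent of $n$. The integral of the right side over $I_n$ is at most $C(M_n^2/y_n+M_n/\sqrt{y_n})\le C2^{-n}$. Integration by parts gives
$$\Big|\int_{y_n}^y\frac{B_{n,r}(z)-\pi_n(r)}z\,dz\Big|\le\frac{2M_n}{y_n}\le2^{-n},\qquad y\in I_n.$$
These errors are summable. Hence $U_r-\bar U_r$ is bounded on $[y_1,\infty)$, where $\bar U_r$ is the continuous function defined by
$$\bar U_r(y_1)=0,\qquad \bar U_r'(y)=2\pi_n(r)/y\quad\text{in the interior of }I_n .$$

\emph{Step 4: classification.} If $r\in\cP$, then \eqref{e:code} gives $e^{\bar U_r(y)}=O(y^{-2})$, so the system is positive recurrent. If $r\in\cT$, then $e^{-\bar U_r(y)}=O(y^{-2})$, so it is transient.

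For the other delays, note that $|\bar U_r(y_n)|\le2L_n\ln y_n$. Whenever $\pm\pi_n(r)\ge0$, the last condition in \eqref{e:yn} gives
$$\int_{I_n}e^{\pm\bar U_r(y)}dy\ge(y_{n+1}-y_n)\,y_n^{-2L_n}\ge3 .$$
By \eqref{e:code}, this happens infinitely often for each sign. Both integrals in \eqref{e:class} diverge, so the system is null recurrent.
\end{proof}

\begin{rem}
The systems in part (ii) are symmetric under $x\mapsto-x$, so the two half-lines behave alike. The conclusion also passes to the segment process and the set $\mathcal D=\{\phi:\max_{[-r,0]}|\phi|<1\}$.

Indeed, after each visit to $0$, the process stays in $(-1,1)$ for time $r$ with probability bounded below. If it does not, it reaches $\pm1$. From there it returns to $0$ a.s. when $r\notin\cT$, and in bounded mean time when $r\in\cP$, by Lemma \ref{lm:transfer}(i). Thus $(X_t,\alpha(t))$ is recurrent relative to $\mathcal D\times\M$ for $r\notin\cT$, and positive recurrent relative to it for $r\in\cP$, in the sense of \cite[Definition 3.1]{DY2}. For the remaining $r$ these properties fail, by the statements about $\tau_H$ in the proof of Lemma \ref{lm:test}(c) and (d).
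\end{rem}

\section{Examples}\label{sec:5}

\begin{exm}
Consider the closed-loop system of \cite[Example 5.3]{NY},
$$dX=\big[C(\alpha)+(A(\alpha)-B(\alpha)L(\alpha))X\big]dt+\sigma(\alpha)X\,dW_1+dW_2,$$
with bounded coefficients and $\M=\{1,2,\dots\}$. From $i$ the mode jumps to $i+1$, and to $1$ if $i\ge2$, each at rate $|X(t-r)|/(c_i+|X(t-r)|)$. Assume that $|\sigma(i)|$ and $c_i$ are bounded away from $0$ and $\infty$. Then $\nu_i=2^{-i}$ and $\eps_n=O(e^{-n})$, so $U(y)=2\lambda y/D+O(1)$ with
$$\lambda=\sum_i2^{-i}\Big(A(i)-B(i)L(i)-\tfrac12\sigma(i)^2\Big).$$
At every delay, the system is positive recurrent, null recurrent, or transient according as $\lambda<0$, $\lambda=0$, or $\lambda>0$.
\end{exm}

In the next two examples, the functions in \eqref{e:ratchet} are prescribed for large $y$ and cut off smoothly. They have the form
$$p(y)=A(y)\cos\sqrt2y,\qquad h(y)=-4kA(y)\cos\sqrt2y,$$
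where $A$ is decreasing, $A=O(y^{-1/2})$, and $A'=O(y^{-3/2})$. As in Step 3 of the last proof, $Tp=A\,T\cos\sqrt2y+O(y^{-3/2})$ for $T=\partial R$ and $T=G_rR$. Since $A^2$ decreases to $0$, the oscillating terms of $\beta^r$ have bounded integrals. By \eqref{e:cos},
\begin{equation}\label{e:one}
U_r(y)=2\int^y\big(p_0-ke^{-r}A^2\big)(z)\,dz+O(1).
\end{equation}

\begin{exm}
Let $A=y^{-1/2}$, $k=2$, and $p_0=1/y$. Then \eqref{e:one} gives $U_r(y)=(2-4e^{-r})\ln y+O(1)$. The system is positive recurrent for $r<\ln\frac43$, null recurrent for $\ln\frac43\le r\le\ln4$, and transient for $r>\ln4$. Here $\eps_n=O(n^{-1/2})$, so $o$ cannot be replaced by $O$ in Theorem \ref{thm:gap}.
\end{exm}

\begin{exm}
Let $A=(y\ln y)^{-1/2}$, $k=1$, and $p_0=1/(2y)+A^2$. Then
$$U_r(y)=\ln y+2(1-e^{-r})\ln\ln y+O(1).$$
The system is null recurrent for $r\le\ln2$ and transient for $r>\ln2$. Here $\eps_n=O((n\ln n)^{-1/2})$. Together with Theorem \ref{thm:rigid}, this shows that the bound $\eps_n=O(n^{-1/2}(\ln n)^{-s})$ guarantees independence of the delay if and only if $s>\frac12$.
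\end{exm}

\begin{exm}
In Theorem \ref{thm:main}, take $\cP=\{0\}$ and $\cT=(0,\infty)$. We obtain a positive recurrent system that becomes transient under every positive delay, however small. Interchanging the two sets gives a transient system that every positive delay makes positive recurrent.

Taking for $\cP$ the nonnegative rationals gives a system that is positive recurrent exactly at the rational delays. On the other hand, the irrationals are not an $F_\sigma$ set. So there is no system and no initial datum for which $\E\tau<\infty$ exactly at the irrational delays.
\end{exm}

\section{Final Remarks}\label{sec:6}

For scalar systems satisfying Assumptions \ref{a:1} and \ref{a:2}, the delay can affect recurrence only when $\lambda=0$ and the errors of the linearization are not square summable. Once these errors may exceed $n^{-1/2}$ by an unbounded factor, the only constraint on its effect is the topological one in Theorem \ref{thm:main}(i).

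We have not treated higher dimensions, degenerate linear noise, or rates depending on other functionals of the segment, such as its maximum. Also, the systems in Theorem \ref{thm:main}(ii) have a nonlinear remainder in the drift. We do not know whether every pair of disjoint $F_\sigma$ sets can be obtained with affine $b$ and $\sigma$ by designing the rates alone.

\appendix
\section{Appendix}

\subsection{Preliminary Results}

Two elementary estimates are used. First, since $Y$ has bounded coefficients, for each $K$ and each bounded stopping time $\vartheta$,
\begin{equation}\label{e:mom}
\E\Big[\exp\Big(K\sup_{0\le s\le r}|Y(\vartheta+s)-Y(\vartheta)|\Big)\Bigm|\F_\vartheta\Big]\le C .
\end{equation}

Second, suppose that a scalar It\^o process $\xi$ has, while in a bounded interval, bounded coefficients and a diffusion coefficient bounded away from $0$. For large $k$, the drift of $e^{-k\xi}$ is then bounded below by a positive constant. Consequently the exit time has bounded mean. Moreover, the probability of leaving through the left endpoint is bounded below, provided that the starting point stays away from the right endpoint.

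We also use a standard fact from spectral theory \cite[Section IV.5]{Kato}. Let $\bA$ be a bounded Fredholm operator on a complex Banach space, and let $0$ be a point of its spectrum that is a limit of points of the resolvent set. Then $0$ is isolated in the spectrum, and its Riesz projection has finite rank. The range of this projection is $\bigcup_k\ker\bA^k$.

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma {\rm\ref{lm:transfer}}]
In this proof constants may depend on $H$.

(i) Let $\varsigma=\inf\{t\ge0:X(t)\le e^H\}$. On $\{\varsigma>r\}$, the segment $X_r$ lies above $e^H$. The Markov property at time $r$ therefore shows that $\varsigma<\infty$ a.s. Under the additional hypothesis, it also gives
$$\E\varsigma\le r+K\,\E\sup_{0\le t\le r}|X(t)|^K\le C\big(1+\phi(0)^K\big),$$
by the linear growth of the coefficients.

Starting in $(0,e^H]$, the process leaves $(0,e^H+1)$ in bounded mean time. It does so through $0$ with probability bounded below, whatever the mode and the history. After a failure it is at $e^H+1$, and the preceding paragraph applies again. The number of trials is dominated by a geometric random variable, and (i) follows from the strong Markov property.

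(ii) The possible jump times are those of a Poisson process of finite rate independent of $W$. With positive probability there are none in $[0,r+1]$, and then $X$ follows the nondegenerate diffusion of the initial mode. With positive probability, this diffusion stays positive on $[0,1]$ and stays in $[e^{y_*},e^{y_*+1}]$ on $[1,r+1]$. Now apply the Markov property at time $r+1$, noting that $X$ must reach $e^H$ before it reaches $0$.
\end{proof}

\begin{proof}[Proof of Lemma {\rm\ref{lm:poisson}}]
On the complexification of $\ell^\infty\times\ell^\infty$, consider the bounded operator
$$\bA(u_0,u_1)=\Big(u_1,\,-\frac2a(\wh Qu_0+cu_1)\Big).$$
With $\mathbf z=(u,u')$ and $\mathbf f=(0,-2f/a)$, the equation to be solved is $\mathbf z'=\bA\mathbf z+\mathbf f$.

We first locate the spectrum of $\bA$ on the imaginary axis. For real $k\ne0$, the operator $\mathrm ik-\bA$ is invertible if $\wh Q+\mathrm ikc-\frac12k^2a$ is. With $M=\sup_i|\wh q_{ii}|$, the latter equals
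$$(\wh Q+M)-\big(M+\tfrac12k^2a-\mathrm ikc\big).$$
The first term has norm $M$. The second is diagonal, with entries of modulus at least $M+\frac12k^2\inf a$. So the difference is invertible.

By strong ergodicity, $\wh Q$ has kernel $\mathbb C\1$ and range $\{u_0:\nu(u_0)=0\}$. Thus $\wh Q$, and with it $\bA$, is Fredholm. Hence $0$ is an isolated point of the spectrum, with a Riesz projection $\Pi$ of finite rank.

To compute $\Pi$, put
$$\mathbf e_0=(\1,0),\qquad \mathbf e_1=(\chi,\1),\qquad l_1(u_0,u_1)=\frac2D\,\nu\big(cu_0+\tfrac12au_1\big).$$
Since $\wh Q\chi=-c$ and $D=\nu(a)+2\nu(c\chi)$, we have
$$\ker\bA=\mathbb C\mathbf e_0,\qquad\bA\mathbf e_1=\mathbf e_0,\qquad l_1\circ\bA=0,\qquad l_1(\mathbf e_0)=0,\qquad l_1(\mathbf e_1)=1 .$$
No vector $\mathbf e_1+t\mathbf e_0$ lies in the range of $\bA$, because $l_1$ vanishes on that range. So the range of $\Pi$ is spanned by $\mathbf e_0$ and $\mathbf e_1$. Also, $\bA$ is invertible on $\ker\Pi$, so $l_1$ vanishes there. Consequently $\Pi\mathbf z=l_0(\mathbf z)\mathbf e_0+l_1(\mathbf z)\mathbf e_1$ for a bounded functional $l_0$.

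The rest of the spectrum is compact and avoids the imaginary axis. Let $\Pi_-$ and $\Pi_+$ be the Riesz projections of its parts in the left and right half-planes. Put $\Gamma(y)=e^{y\bA}\Pi_-$ for $y>0$ and $\Gamma(y)=-e^{y\bA}\Pi_+$ for $y<0$. All these operators are real, and $\|\Gamma(y)\|\le Ce^{-4\kappa|y|}$ for some $\kappa\in(0,\frac14]$. Since $g$ is $3$-slow, the convolution $\boldsymbol\xi=(\xi_0,\xi_1)=\Gamma*\mathbf f$ satisfies
$$\|\boldsymbol\xi\|\le Cg,\qquad\boldsymbol\xi'=\bA\boldsymbol\xi+(I-\Pi)\mathbf f .$$

Let $S$ be a primitive of $w+l_0(\mathbf f)$. By hypothesis, $w'=-\frac2D\nu(f)=l_1(\mathbf f)$. Therefore $\mathbf z=S\mathbf e_0+w\mathbf e_1+\boldsymbol\xi$ solves $\mathbf z'=\bA\mathbf z+\mathbf f$. In components,
$$u=S\1+w\chi+\xi_0,\qquad u'=w\1+\xi_1,\qquad u''=-\frac2a\big(f+\wh Q\xi_0+c\xi_1\big),$$
and the stated bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma {\rm\ref{lm:shift}}]
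The first inequality follows from slowness and \eqref{e:mom}. For the second, write the integral as
$$\int_{-s}^{\vartheta+r-s}g(Y(t))e^{K|Y(t+s)-Y(t)|}\,dt$$
and split it at $0$ and at $\vartheta$.

On $[-s,0]$, the integrand is at most $g(Y(0))e^{(4\kappa+K)\osc}e^{K|Y(t+s)-Y(0)|}$, and we apply \eqref{e:mom} at time $0$. On $[0,\vartheta]$, we use $\{t<\vartheta\}\in\F_t$ and apply \eqref{e:mom} at time $t$. On $[\vartheta,\vartheta+r-s]$, both $t$ and $t+s$ lie in $[\vartheta,\vartheta+r]$, and we apply slowness and \eqref{e:mom} at time $\vartheta$. The three parts give the three terms of the bound.
\end{proof}

\begin{proof}[Proof of Lemma {\rm\ref{lm:test}}]
Define
$$C_1=\frac{2(C_0+1)}D,\quad K=C_0(1+C_1),\quad C_2=C_0e^{C_0},\quad\gamma=\gamma_0\wedge\frac1{24C_2},\quad\eta=\frac\gamma{1+C_1D}.$$
Fix $H$ so large that $K\rho\le\frac12$ and $C_1\rho^m\le\eta$ on $\R$. Then $|U_\pm'|\le C_1\rho^m\le\eta$.

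We use two kinds of positive solutions of
\begin{equation}\label{e:w}
\tfrac D2w'+(\beta_H\pm K\rho^{m+1})w=-\theta .
\end{equation}
The first kind has $\theta=0$ and $w=e^{-U_\pm}$. The second has $\theta(y)=e^{-\delta(y-H)}$ with $0\le\delta\le\eta$, and
$$w(y)=\frac2D\int_y^\infty\theta(z)e^{U_\pm(z)-U_\pm(y)}\,dz,$$
provided that the integral converges. In the second case, $w\ge\theta/(D\eta)$.

In both cases, $v=C_1(\rho^mw+\theta)$ satisfies $|w'|\le v\le\gamma w$. Hence $w$ is $1$-slow, $v$ is $3$-slow, and \eqref{e:dyn} applies. By \eqref{e:w} and the choice of $K$,
\begin{equation}\label{e:absorb}
\A w=-\theta\mp K\rho^{m+1}w,\qquad C_0g\le K\rho^{m+1}w+\tfrac12\theta .
\end{equation}
Normalize $S$ by $S(H)=0$. For $y\ge H$ we have $w(y)\le w(H)+2\gamma S(y)$, and so
\begin{equation}\label{e:wS}
C_2w(y)\le C_2w(H)+\tfrac12S(y).
\end{equation}

Let the history lie in $[H,\infty)$, and let $\vartheta\le\tau_H$ be a bounded stopping time. With the upper sign, \eqref{e:dyn}, \eqref{e:absorb}, and \eqref{e:wS} give
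\begin{equation}\label{e:up}
\E S(Y(\vartheta))+\E\int_0^\vartheta\theta(Y(t))\,dt\le2\Big[S(Y(0))+C_2w(H)+C_0w(Y(0))e^{C_0\osc}\Big].
\end{equation}
For the lower sign, take the history in $[y_*,y_*+1]$, where $y_*=H+1/\gamma$. The same three relations give
$$\frac32\Big[\E S(Y(\vartheta))+\E\int_0^\vartheta\theta(Y(t))\,dt\Big]\ge\frac12S(Y(0))-2C_2w(H).$$
Here
$$S(Y(0))\ge\frac{w(H)}2\int_0^{1/\gamma}e^{-\gamma z}dz\ge\frac{w(H)}{4\gamma}\ge6C_2w(H).$$
As $C_2\ge e$, we obtain
\begin{equation}\label{e:low}
\E S(Y(\vartheta))+\E\int_0^\vartheta\theta(Y(t))\,dt\ge w(H).
\end{equation}

(a) Take the upper sign and $\theta=0$. Then $S(N)\to\infty$ as $N\to\infty$. The exit time from $(H,N)$ is a.s. finite. By \eqref{e:up}, the probability of leaving through $N$ is $O(1/S(N))$. Hence $\tau_H<\infty$ a.s.

(b) Take the upper sign and $\theta=1$. Put $\vartheta=t\wedge\tau_H$ in \eqref{e:up} and let $t\to\infty$. Since $S$ and $w$ grow at most exponentially, we obtain the bound on $\E\tau_H$ required in Lemma \ref{lm:transfer}(i).

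(c) Take the lower sign and $\theta=0$. Then $S$ is bounded on $[H,\infty)$. If $\tau_H$ were a.s. finite, then $\E S(Y(t\wedge\tau_H))$ would tend to $0$, contradicting \eqref{e:low}. Thus $\PP\{\tau_H=\infty\}>0$ for all histories in $[y_*,y_*+1]$.

(d) Take the lower sign and $\theta(y)=e^{-\delta(y-H)}$ with $0<\delta\le\eta$. Since $U_-'(y)\to0$, the integral defining $w$ converges, and $w(y)=O(e^{-\delta y})$ as $y\to\infty$. So $S$ is bounded on $[H,\infty)$. We may assume that $\tau_H<\infty$ a.s., since otherwise $\E\tau_H=\infty$ already. Put $\vartheta=t\wedge\tau_H$ in \eqref{e:low} and let $t\to\infty$. As $\theta\le1$ on $[H,\infty)$,
$$\E\tau_H\ge w(H)=\frac2D\int_H^\infty e^{-\delta(z-H)+U_-(z)}\,dz .$$
Letting $\delta\downarrow0$ gives $\E\tau_H=\infty$ for all histories in $[y_*,y_*+1]$.

In each case, Lemma \ref{lm:transfer} transfers the conclusion from $\tau_H$ to $\tau$.
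\end{proof}

\begin{thebibliography}{99}

\bibitem{Chen} M.-F. Chen, \emph{From Markov Chains to Non-Equilibrium Particle Systems}, 2nd ed., World Scientific, 2004.

\bibitem{CLPL} E.M. Craig, B.R. Long, J.M.R. Parrondo, and H. Linke, Effect of time delay on feedback control of a flashing ratchet, \emph{Europhys. Lett.} 81 (2008); arXiv:0707.0901.

\bibitem{FC} M. Feito and F.J. Cao, Transport reversal in a delayed feedback ratchet, arXiv:0711.4784.

\bibitem{GW} N. Georgiou and A.R. Wade, Non-homogeneous random walks on a semi-infinite strip, \emph{Stochastic Process. Appl.} 124 (2014).

\bibitem{HW} P. Hartman and A. Wintner, Asymptotic integrations of linear differential equations, \emph{Amer. J. Math.} 77 (1955).

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{Kus} H.J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes}, MIT Press, 1984.

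\bibitem{Lam} J. Lamperti, Criteria for the recurrence or transience of stochastic process. I, \emph{J. Math. Anal. Appl.} 1 (1960).

\bibitem{LS} J. Li and J. Shao, Invariant probability measures for path-dependent regime-switching processes, arXiv:2610.41515.

\bibitem{Lip} J.S. Lipi\'nski, Sets of points of convergence to infinity of a sequence of continuous functions, \emph{Fund. Math.} 51 (1962).

\bibitem{LW} C.H. Lo and A.R. Wade, Non-homogeneous random walks on a half strip with generalized Lamperti drifts, \emph{Markov Process. Related Fields} 23 (2017); arXiv:1512.04242.

\bibitem{DY1} D.H. Nguyen and G. Yin, Modeling and analysis of switching diffusion systems: past-dependent switching with a countable state space, \emph{SIAM J. Control Optim.} 54 (2016); arXiv:1706.05301.

\bibitem{DY2} D.H. Nguyen and G. Yin, Recurrence and ergodicity of switching diffusions with past-dependent switching having a countable state space, \emph{Potential Anal.} 48 (2018); arXiv:1706.08352.

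\bibitem{NY} D.H. Nguyen and G. Yin, Recurrence for linearizable switching diffusion with past dependent switching and countable state space, arXiv:1710.02888.

\bibitem{PS} R. Pinsky and M. Scheutzow, Some remarks and examples concerning the transience and recurrence of random diffusions, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28 (1992).

\bibitem{Shao} J. Shao, Criteria for transience and recurrence of regime-switching diffusion processes, \emph{Electron. J. Probab.} 20 (2015); arXiv:1403.3135.

\bibitem{ZY} C. Zhu and G. Yin, On strong Feller, recurrence, and weak stabilization of regime-switching diffusions, \emph{SIAM J. Control Optim.} 48 (2009).

\end{thebibliography}

\end{document}
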